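\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\re}{\mathrm{Re}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Firing Rate Memories with Lagging Inhibition:\\ A Capacity Law for Latency-Tolerant Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firing rate network of $n$ neurons can store a number of memories proportional to $n$ when excitation and inhibition act simultaneously. We determine the order of the capacity when inhibition lags behind excitation. Random two-level patterns are required to be exact equilibria that remain stable for every lag in $[0,d]$, without strong self-excitation. The activation function has positive slope at both levels and satisfies the stability condition of the undelayed covariance design. We prove that the capacity, optimized over all synaptic matrices, has order $\min\{n,\Lambda^2\log(2+n/\Lambda^2)\}$, where $\Lambda=1+\tau/d$ and $\tau$ is the neuronal time constant. Thus any fixed latency reduces the capacity from linear to logarithmic in $n$. The upper bound comes from an inequality between latency and total synaptic weight that holds for every architecture. The logarithmic capacity is attained by a multiplicative Hebbian rule with a small correction. For symmetric networks and fixed $d\le\tau$, we also determine how the capacity of rectified neurons depends on the coding level.
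\end{abstract}

\section{Introduction}

The number of memories that a recurrent network can hold has been a central question since the work of \citet{H82,H84}. The classical answer is a number proportional to the number $n$ of neurons. It was computed for Hebbian synapses by \citet{AGS87}, proved in terms of energy barriers by \citet{N88}, and extended to sparse codes by \citet{TF88} and to optimized synapses by \citet{G88}. The projection rule reaches it with exact equilibria \citep{PGD85}. For firing rate models, \citet{BBBZ24} gave a covariance-based design for general monotone activation functions, with a local stability condition that involves neither $n$ nor the number of memories. They interpreted their matrix as a balance of excitation and inhibition, and left open the storage limits for random memories. The replica and random matrix calculations of \citet{CL25} again predict a linear number of stable patterns.

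In these works, excitation and inhibition enter the dynamics only through their difference. Each of the two is large in a heavily loaded network, and their balance is known to matter for memory \citep{RL07,RAS17}. In cortex, however, inhibition typically follows excitation by a few milliseconds \citep{WZ03}. Delayed inhibition is a familiar source of oscillations \citep{BH99}. For a rank-one inhibitory loop with time constant $\tau$ and small delay $d$, \citet{KTG20} found a critical gain close to $\pi\tau/(2d)$. \citet{MW89} treated symmetric networks with one delay common to all synapses, in which case it is again only the difference that matters. These analyses concern prescribed forms of connectivity. They leave open whether a well-chosen synaptic matrix can tolerate lagging inhibition and keep a linear capacity.

This paper shows that, for exact storage by unsaturated neurons, no matrix can. Its contributions are (i) the order of the optimal capacity for every latency, (ii) a design that attains it, and (iii) a bound on the total synaptic weight of any network that tolerates a range of inhibitory lags. Our first theorem concerns random two-level memories stored as exact equilibria, without strong self-excitation, and stable for all lags in $[0,d]$. It assumes positive slopes at both levels and the stability condition of \citet{BBBZ24}. The capacity then has order $(1+\tau/d)^2\log n$ for fixed $d$, and is linear in $n$ only if $d=O(\tau/\sqrt n)$. Two further theorems treat symmetric networks. One covers rectified activation functions, where for fixed $d\le\tau$ a coding level $p$ multiplies the capacity by $p^{-2}$. The other extends the logarithmic bound to approximate storage by energy barriers, provided that one equilibrium with slopes bounded below tolerates the lags. For fixed and small $d/\tau$, we also show that our design corrects a positive fraction of errors. To our knowledge, no earlier bound relates inhibitory latency to the capacity of a firing rate network over all synaptic matrices. The constant factors are not determined.

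Several tools are borrowed. We adapt the all-pass homotopy by which \citet{MM07} bounded the delay margin of unstable plants. The counting step is Maurey's empirical method \citep{P81}, as used for networks with small weights by \citet{B98}. Our learning rule is the kernel of the noise operator on the biased cube \citep{OD14}, and its spectral analysis follows the approach of \citet{KG00}. The proofs are collected in the Appendix.

\medskip
\noindent Notation: The vector of $n$ ones is $\one_n$ and the identity matrix is $I_n$. For a matrix $M$, the absolute value $|M|$ and the inequality $M\ge0$ are entrywise, while $\succeq$ is the semidefinite order. We write $\rho(M)$ for the spectral radius, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max\{t,0\}$. The vector $v_T$ agrees with $v$ on the index set $T$ and vanishes elsewhere. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$, with all parameters fixed except the number of memories.

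\section{Instantaneous vs.\ lagging inhibition}

We study the firing rate model
\begin{equation}\label{eq:FR}\tag{FR$_\delta$}
\tau\dot x(t)=-x(t)+\Phi\bigl(Ax(t)-Bx(t-\delta)+u\bigr),\qquad \Phi(v)_i=\phi(v_i).
\end{equation}
The $n\times n$ matrices $A\ge0$ and $B\ge0$ contain the excitatory and inhibitory weights, $u\in\real^n$ is a constant input, and $\delta\ge0$ is the inhibitory lag. We call $(A,B,u)$ a \emph{network} and $W:=A-B$ its synaptic matrix. For $\delta=0$, $\tau=1$ and $u=0$ this is the model of \citet{BBBZ24}, and a uniform input only shifts $\phi$. Every real matrix $W$ can be split in this way, and every splitting satisfies $A+B\ge|W|$. Networks with separate excitatory and inhibitory neurons are those in which no column index is used by both $A$ and $B$.

\begin{assumption}[Two-level activation]\label{as:phi}
The function $\phi$ is Lipschitz, non-negative and weakly increasing. It is continuously differentiable near two currents $\I_0<\I_1$, at which it has rates $x_0:=\phi(\I_0)<x_1:=\phi(\I_1)$ and gains $\kappa_0:=\phi'(\I_0)$, $\kappa_1:=\phi'(\I_1)$. Moreover,
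\begin{equation}\label{eq:q}
q:=\alpha\max\{\kappa_0,\kappa_1\}<1,\qquad\text{where}\quad \alpha:=\frac{\I_1-\I_0}{x_1-x_0}.
\end{equation}
\end{assumption}

\begin{assumption}[Random memories]\label{as:mem}
The entries of the prototypical memories $\xi^1,\dots,\xi^P\in\{0,1\}^n$ are independent, and each equals one with probability $p\in(0,1/2]$.
\end{assumption}

The retrievable memories, their currents and the standardized entries are
\[
\bar\xi^\mu:=x_0\one_n+(x_1-x_0)\xi^\mu,\qquad
\bar\I^\mu:=\I_0\one_n+(\I_1-\I_0)\xi^\mu,\qquad
\chi_i^\mu:=\frac{\xi_i^\mu-p}{\sqrt{p(1-p)}}.
\]
We call $\chi_i:=(\chi_i^1,\dots,\chi_i^P)^\top$ the \emph{profile} of neuron $i$. In this notation, the covariance-based matrix of \citet{BBBZ24} with homeostatic strength $\gamma$ is
\begin{equation}\label{eq:cov}
W^{\rm cov}_{ij}=\frac{\alpha\,\chi_i^\top\chi_j+\gamma}{n},
\end{equation}
and \eqref{eq:q} is their local stability condition for $\gamma\le\alpha$.

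\paragraph{From stability to latency tolerance.}
An equilibrium $\bar x$ of \eqref{eq:FR} is \emph{regular} if $\phi$ is continuously differentiable near each entry of $W\bar x+u$. Its \emph{gain matrix} is $D:=\diag(\Phi'(W\bar x+u))$. The equilibrium \emph{tolerates latency} $d>0$ if it is Lyapunov stable for every constant lag $\delta\in[0,d]$. We set
\[
\Lambda:=1+\tau/d .
\]

\paragraph{From latency tolerance to capacity.}
A network \emph{stores the memories with latency $d$} if
\begin{itemize}
\item[(S1)] $W\bar\xi^\mu+u=\bar\I^\mu$ for every $\mu$;
\item[(S2)] every $\bar\xi^\mu$ tolerates latency $d$;
\item[(S3)] $W_{ii}\le\alpha/2$ for every $i$.
\end{itemize}
When both gains are positive, (S1) says exactly that each $\bar\xi^\mu$ is an equilibrium. Condition (S3) excludes $W=\alpha I_n$, a collection of uncoupled bistable neurons that holds all $2^n$ patterns and corrects no error. The \emph{capacity} $P^*(n,d)$ is the largest $P$ for which, with probability at least $1/2$, some network stores the memories with latency $d$. The network may depend on the memories and on $d$ in any way.

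\section{Storage capacity through synaptic weights}

\subsection{The capacity law}

Our main result requires no symmetry and no particular learning rule.

\begin{theorem}[Capacity under inhibitory latency]\label{thm:law}
Let Assumptions~\ref{as:phi} and~\ref{as:mem} hold with $\kappa_0,\kappa_1>0$. There are positive constants $c,C,n_0$, depending only on $p$, $\alpha\kappa_0$ and $\alpha\kappa_1$, such that for all $n\ge n_0$ and all $d>0$,
\begin{equation}\label{eq:law}
c\,\min\Bigl\{n,\ \Lambda^2\log\Bigl(2+\frac n{\Lambda^2}\Bigr)\Bigr\}
\le P^*(n,d)\le
C\,\min\Bigl\{n,\ \Lambda^2\log\Bigl(2+\frac n{\Lambda^2}\Bigr)\Bigr\}.
\end{equation}
The lower bound is attained with symmetric $A$ and $B$ and locally exponentially stable memories. If $P$ exceeds the upper bound, the probability that some network stores the memories is at most $5e^{-p^2P/8}$.
\end{theorem}

For fixed $d$ the capacity therefore has order $\Lambda^2\log n$. It has order $n$ if and only if $d=O(\tau/\sqrt n)$.

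The upper bound expresses a conflict between two requirements. To reproduce its own random profile from those of the other neurons, a neuron needs a total absolute weight of order at least $\sqrt{P/\log n}$. For $\delta=0$ this costs nothing, because the positive and negative contributions cancel. With a lag they no longer cancel at high frequencies, and Section~\ref{sec:stab} shows that the total weight of some neuron must be $O(\Lambda)$.

\subsection{A multiplicative design}

Choose a step $\eps\in(0,1]$ and define, for $i\ne j$,
\begin{equation}\label{eq:mult}
W^0_{ij}:=\underbrace{\frac{\alpha}{\eps n}\prod_{\mu=1}^P\bigl(1+\eps\chi_i^\mu\chi_j^\mu\bigr)}_{\text{learned excitation}}
\;-\;\underbrace{\frac{\alpha(1-\eps)}{\eps n}}_{\text{uniform inhibition}} .
\end{equation}
Each factor is non-negative, because $\chi_i^\mu\chi_j^\mu\ge-1$. Let $Z\in\real^{n\times(P+1)}$ have rows $Z_i^\top=(1,\chi_i^\top)$. Expanding the product gives
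\begin{equation}\label{eq:W0}
W^0=\frac\alpha nZZ^\top+N,
\end{equation}
where $N$ collects the terms involving at least two memories. We set $N_{ii}:=0$ and use \eqref{eq:W0} to define the diagonal of $W^0$. The first term of \eqref{eq:W0} is \eqref{eq:cov} with $\gamma=\alpha$, so the covariance rule is the limit of \eqref{eq:mult} as $\eps\to0$.

A correction makes the equilibria exact. Let $\Pi$ be the orthogonal projection onto the column space of $Z$, let $\Pi^\perp:=I_n-\Pi$, and let $\widetilde N$ be obtained from $N$ by clipping its eigenvalues to $[-\alpha,\alpha]$. The \emph{multiplicative design} is
\begin{equation}\label{eq:design}
W:=\alpha\Pi+\Pi^\perp\widetilde N\Pi^\perp,\qquad u:=(\I_0-\alpha x_0)\one_n .
\end{equation}
Since $\Pi\bar\xi^\mu=\bar\xi^\mu$, it satisfies (S1). It also satisfies $\|W\|\le\alpha$. With $\eps=\min\{1,d/\tau\}$, it attains the lower bound in \eqref{eq:law} whenever $\Lambda^2/n$ is small. In the remaining range, the projection rule $W=\alpha\Pi$ suffices.

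We say that the design has \emph{uniform inhibition} when it is split as
\begin{equation}\label{eq:unif}
B=\frac{\alpha(1-\eps/2)}{\eps n}\one_n\one_n^\top,\qquad A=W+B .
\end{equation}
For fixed $\eps\le p$ and $P\le\frac1{12}\eps^{-2}\log n$, Lemma~\ref{lem:fixed} shows that $A\ge0$ with high probability, and that the correction $W-W^0$ is entrywise $o(1/n)$.

\subsection{The rectified case of Dayan \& Abbott}

In the construction of \citet[Section~7.4]{DA05}, the current $\I_0$ lies below the firing threshold, so that $\kappa_0=0$. The next result covers this case for symmetric networks. It identifies the relevant gain as the average $\bar\kappa:=p\kappa_1+(1-p)\kappa_0$.

\begin{theorem}[Symmetric networks and sparse coding]\label{thm:sym}
Let Assumptions~\ref{as:phi} and~\ref{as:mem} hold with $\bar\kappa>0$. Fix $d\le\tau$ such that $\eps:=\alpha\bar\kappa d/\tau\le p$. There is an absolute constant $C$ for which the following statements hold with high probability.
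\begin{itemize}
\item[(i)] If $P\ge C\eps^{-2}\log n$, no network with symmetric $W$ stores the memories with latency $d$.
\item[(ii)] If $P\le\frac1{12}\eps^{-2}\log n$, the multiplicative design with step $\eps$ and uniform inhibition stores them with latency $d$.
\end{itemize}
\end{theorem}

If $\kappa_0=0$, the condition $\eps\le p$ follows from \eqref{eq:q} and $d\le\tau$. Up to absolute constants, the capacity of symmetric rectified networks is then
\[
\Bigl(\frac{\tau}{p\,\alpha\kappa_1 d}\Bigr)^2\log n .
\]

\subsection{When the memories are not exact equilibria}

Hebbian networks usually retrieve their memories with a few errors. For symmetric $W$ and $\delta=0$, this kind of storage is described by the energy
\[
E(x)=-\tfrac12x^\top Wx-u^\top x+\sum_{i=1}^n\int_{x_0}^{x_i}\phi^{-1}(z)\,\mathrm dz,
\]
where $\phi^{-1}$ is a right inverse of $\phi$ \citep{BBBZ24}. Following \citet{N88}, we say that $\bar\xi^\mu$ has an \emph{$(r,\Delta)$-barrier} if $E(y)\ge E(\bar\xi^\mu)+\Delta n$ for every $y\in\{x_0,x_1\}^n$ that differs from $\bar\xi^\mu$ in exactly $\lfloor rn\rfloor$ entries.

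\begin{theorem}[Approximate storage]\label{thm:barrier}
Let Assumptions~\ref{as:phi} and~\ref{as:mem} hold, fix $d,\kappa,\Delta>0$ and $r\in(0,p)$, and let
\[
P\ge110\Bigl(\frac{(x_1-x_0)^2\Lambda}{\kappa\Delta}\Bigr)^2\log n .
\]
With high probability, no network with symmetric $W$ has both an $(r,\Delta)$-barrier around every memory and a regular equilibrium with $D\succeq\kappa I_n$ that tolerates latency $d$.
\end{theorem}

Conditions (S1)--(S3) are not assumed here. The tolerant equilibrium need not be related to any memory. It can, for instance, be a homogeneous state of spontaneous activity.

\subsection{A biological reading}

With the splitting \eqref{eq:unif}, all $n$ neurons are excitatory, and inhibition comes from one linear pool that returns the mean activity after a lag. This is compatible with Dale's law. Apart from the small correction, learning is local and one-shot: each memory multiplies a synapse by a factor determined by the two neurons it joins.

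For $\eps<1$, the logarithm of the product in \eqref{eq:mult} is a sum of independent terms. The learned weights are thus approximately log-normal, and the strongest ones join neurons with similar profiles. Both features are observed in cortex \citep{S05,C15}, and multiplicative Hebbian plasticity has been proposed as an explanation of the first \citep{KHZ09}. Here they serve to reduce the total weight, which is the quantity that latency limits.

\section{Stability analysis}\label{sec:stab}

\subsection{On local stability under a lag}

The three upper bounds rest on the following deterministic inequality. It involves the sum of excitation and inhibition, and it does not depend on $n$.

\begin{theorem}[Weight--latency inequality]\label{thm:gain}
Let $A,B\ge0$ be arbitrary and let $\phi$ be Lipschitz and weakly increasing. If a regular equilibrium of \eqref{eq:FR} with gain matrix $D$ tolerates latency $d$, then
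\begin{equation}\label{eq:gain}
\rho\bigl(D(A+B)\bigr)\le\Bigl(\sqrt{1+2\tau/d}+2\sqrt{\tau/d}\Bigr)^2\le12\Lambda .
\end{equation}
\end{theorem}

\begin{remark}[Synaptic kinetics and other intervals of lags]\label{rem:kin}
Suppose that each synapse averages the past presynaptic rate against its own probability measure on $[0,\theta]$, and that inhibitory synapses have the additional lag $\delta\in[0,d]$. The same proof gives $\rho(D(A+B))\le12\Lambda e^{4\theta/d}$. The upper bound of Theorem~\ref{thm:law} then holds with $\Lambda e^{4\theta/d}$ in place of $\Lambda$. In particular, the capacity is $O(\log n)$ whenever stability is required on a fixed interval of lags of positive length, whether or not the interval contains zero.
\end{remark}

For the lower bounds we use a small-gain condition.

\begin{lemma}[Sufficient condition]\label{lem:suff}
Let $W$ be symmetric, and consider a regular equilibrium with $D^{1/2}WD^{1/2}\preceq qI_n$, where $q<1$. Put $\beta:=\|D^{1/2}BD^{1/2}\|$. If $\beta\le\tau/d$ or $2\beta<1-q$, the equilibrium is locally exponentially stable for every $\delta\in[0,d]$.
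\end{lemma}

\subsection{On retrieval from corrupted cues}

Local stability alone says little about basins of attraction. For short latencies, the multiplicative design has basins of macroscopic radius at the optimal order of load.

\begin{theorem}[Robust retrieval]\label{thm:basin}
Let Assumptions~\ref{as:phi} and~\ref{as:mem} hold. There are $c,r>0$, depending only on $p,\phi,\I_0,\I_1$, with the following property. Fix $d\le c\tau$, let $P\le c(\tau/d)^2\log n$, and take the multiplicative design with uniform inhibition and step $\eps=8d/((1-q)\tau)$. With high probability, for every $\mu$ and every $\delta\in[0,d]$, each solution of \eqref{eq:FR} with a constant initial history at distance less than $r\sqrt n$ from $\bar\xi^\mu$ converges exponentially to $\bar\xi^\mu$.
\end{theorem}

\section{Illustrative examples}

\subsection{One balanced population}

Take $n=1$, $D=1$ and $A=B=\tau/d$. By Lemma~\ref{lem:suff} the equilibrium tolerates latency $d$, and $\rho(D(A+B))=2\tau/d$. As $d/\tau\to0$, the first bound in \eqref{eq:gain} is asymptotic to $(6+4\sqrt2)\tau/d$. It is therefore sharp within a factor smaller than six in this limit.

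\subsection{The covariance-based matrix}

Consider \eqref{eq:cov} with any deterministic $\gamma$, and put $Y:=\chi_1^\top\chi_2$. Then $\E Y=0$, $\E Y^2=P$ and $\E Y^4\le3P^2+P/p^2\le4P^2/p^2$. H\"older's inequality gives $\E|Y|\ge p\sqrt P/2$. Since $|\gamma|\le\E|\alpha Y+\gamma|$, it follows that $\E|\alpha Y+\gamma|\ge\alpha p\sqrt P/4$. The average of $n|W^{\rm cov}_{ij}|$ over $i\ne j$ is a U-statistic with variance at most $2\alpha^2P/n$. Hence, with high probability,
\[
\rho(|W^{\rm cov}|)\ge\frac1n\sum_{i,j}|W^{\rm cov}_{ij}|\ge\frac{\alpha p\sqrt P}5 .
\]
By Theorem~\ref{thm:gain}, an equilibrium with $D\succeq\kappa I_n$ can tolerate latency $d$ only if $P\le(60\Lambda/(p\alpha\kappa))^2$, however $W^{\rm cov}$ is split. This bound does not grow with $n$, so the covariance rule loses the factor $\log n$ that the multiplicative rule gains.

\subsection{A network tuned to a single lag}

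Theorem~\ref{thm:gain} needs an interval of lags. The following example, modelled on the predictor of \citet{S57}, shows why. Let $\tau=1$, $D=I_n$ and $g>0$. Let $A$ be $g$ times the cyclic permutation $1\to2\to\dots\to n\to1$. Let $B_{1,n-m}=ge^{-d}(gd)^m/m!$ for $0\le m<n$, with all other entries zero. For $\delta=d$ and $v=1+s$, the characteristic equation in $\re s\ge0$ is
\[
1=\Bigl(\frac gv\Bigr)^n\Bigl(1-e^{-vd}\sum_{m<n}\frac{(vd)^m}{m!}\Bigr)
=g^n\int_0^d\frac{t^{n-1}e^{-vt}}{(n-1)!}\,\mathrm dt .
\]
The right-hand side has modulus at most $(gd)^n/n!$, which is less than one if $n\ge egd$. The equilibrium is then stable at the single lag $d$, although $\rho(A+B)\ge g$ is arbitrarily large.

\section{Conclusion}

The linear capacity of unsaturated firing rate networks relies on excitation and inhibition acting almost simultaneously. In the setting of Theorem~\ref{thm:law}, tolerance to any fixed range of lags makes the optimal capacity logarithmic in the number of neurons, and a corrected multiplicative Hebbian rule attains this order. Faster inhibition raises the capacity quadratically, and so does sparser coding in symmetric rectified networks.

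Our results do not cover non-symmetric networks with a vanishing gain, or nonlinear interneurons whose rates are not prescribed by the memories. The capacity of networks tuned to one exactly known lag and the sharp constants also remain open.

\section*{Appendix}

\subsection*{The local stability results}

For a regular equilibrium, define
\[
F(s,z):=\det\bigl((1+\tau s)I_n-D(A-zB)\bigr).
\]
We use the principle of linearized stability \citep[Chapter~VII]{DGLW95}. The equilibrium is unstable for \eqref{eq:FR} if $F(s,e^{-s\delta})$ has a zero with $\re s>0$. It is locally exponentially stable if there is no zero with $\re s\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
By hypothesis,
\begin{equation}\label{eq:nozero}
F(s,e^{-s\delta})\ne0\qquad\text{for }\re s>0\text{ and }0\le\delta\le d .
\end{equation}
We construct a filter that acts as a delay on a vertical line and is negative far along the real axis. Fix $\sigma>0$. For $a\in[0,d/2]$ and $\re s\ge\sigma$, write $w:=s-\sigma$ and set
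\[
\ell_a(w):=\int_0^1\frac{a\,\mathrm dt}{1+a(tw+(1-t)\sigma)},\qquad
\Theta_a(s):=\frac{1-aw}{1+aw}\,e^{-2\sigma\ell_a(w)} .
\]
The denominator in the integral has real part at least one. Thus $0\le\re\ell_a\le a$ and $|\Theta_a|\le1$. The function $\Theta_a$ is analytic in $s$ and jointly continuous in $(a,s)$, and $\Theta_0=1$. Evaluating the integral gives
\[
e^{(w-\sigma)\ell_a(w)}=\frac{1+aw}{1+a\sigma}.
\]
If $\re s=\sigma$, then $\bar w=-w$. Applying the identity at $w$ and at $\bar w$, with $\ell:=\ell_a(w)$, we obtain
\[
\Theta_a(s)=\exp\bigl(-(w+\sigma)\bar\ell-(w-\sigma)\ell-2\sigma\ell\bigr)=e^{-s\delta},
\qquad \delta:=2\re\ell\in[0,d].
\]
By \eqref{eq:nozero}, the function $F(s,\Theta_a(s))$ has no zero on the line $\re s=\sigma$. Its zeros to the right of this line satisfy $|1+\tau s|\le\|DA\|+\|DB\|$. By the argument principle, their number does not depend on $a$. There are none for $a=0$, and hence none for $a=d/2$.

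Take $a=d/2$ and real $s>\sigma+2/d$. Then $\Theta_a(s)=-b(s)$ with $0<b(s)\le1$. The matrix $D(A+b(s)B)$ is non-negative, so its spectral radius is an eigenvalue by the Perron--Frobenius theorem. This radius therefore never equals $1+\tau s$. It is continuous and bounded in $s$, so it is always smaller than $1+\tau s$. By monotonicity of the spectral radius,
\[
b(s)\,\rho(D(A+B))\le\rho\bigl(D(A+b(s)B)\bigr)<1+\tau s .
\]
Letting $\sigma\to0$ gives
\begin{equation}\label{eq:alls}
\rho(D(A+B))\le(1+\tau s)\,\frac{ds+2}{ds-2}\qquad\text{for all }s>2/d .
\end{equation}
With $s=2(1+y)/d$ and $k=2\tau/d$, the right-hand side is $1+3k+ky+2(1+k)/y$. Its minimum over $y>0$ is $(\sqrt{1+k}+\sqrt{2k})^2\le2+6k\le12\Lambda$.
\end{proof}

In the setting of Remark~\ref{rem:kin}, each entry of $A$ and $B$ is multiplied by the Laplace transform of a probability measure on $[0,\theta]$. Such a transform is entire, has modulus at most one for $\re s\ge0$, and is at least $e^{-\theta s}$ for real $s>0$. The proof is unchanged, except that \eqref{eq:alls} acquires the factor $e^{\theta s}$. The choice $s=4/d$ gives the stated bound.

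\begin{proof}[Proof of Lemma~\ref{lem:suff}]
Suppose that $F(s,e^{-s\delta})=0$ with $\re s\ge0$. Then $1+\tau s$ is an eigenvalue of $D^{1/2}(W+(1-e^{-s\delta})B)D^{1/2}$. Pairing with a unit eigenvector yields a real number $w\le q$ such that
\[
|1-w+\tau s|\le\beta\,|1-e^{-s\delta}|\le\beta\min\{2,d|s|\}.
\]
The left-hand side is at least $1-q$ and is strictly larger than $\tau|s|$. This contradicts either hypothesis on $\beta$.
\end{proof}

\subsection*{The upper bounds on the capacity}

Each $\chi_i^\mu$ has mean zero, variance one and square at most $(1-p)/p$. Under (S1), the vector $(\alpha I_n-W)\bar\xi^\mu$ does not depend on $\mu$. Equivalently, for every $i$,
\begin{equation}\label{eq:profile}
(\alpha-W_{ii})\chi_i-\sum_{j\ne i}W_{ij}\chi_j\in\real\one_P .
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:law}]
Suppose that some network stores the memories, and put $\kappa:=\min\{\kappa_0,\kappa_1\}$. Theorem~\ref{thm:gain} gives $\rho(|W|)\le12\Lambda/\kappa$. The spectral radius of a non-negative matrix is at least its smallest row sum, so some row $i$ satisfies $\sum_j|W_{ij}|\le12\Lambda/\kappa$. By \eqref{eq:profile} and (S3), we have $\chi_i\in v+\real\one_P$ for a point $v$ in the convex hull of $\{\pm L\chi_j:j\ne i\}$, where $L:=24\Lambda/(\alpha\kappa)$.

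Write $v$ as the mean of a random point of this finite set, and let $\tilde v$ be the average of $k:=\lceil16L^2/p\rceil$ independent copies of that point. Then $\E\|v-\tilde v\|^2\le L^2P/(pk)\le P/16$. Consequently, for one of the at most $\binom{2n+k}k$ possible averages $\tilde v$, the squared distance from $\chi_i$ to $V:=\mathrm{span}(\one_P,\tilde v)$ is at most $P/16$.

For fixed $i$, this list of subspaces is independent of $\chi_i$. Fix one of them, together with an orthonormal basis, which has at most two vectors. The distance condition forces $\|\chi_i\|^2<P/2$, or $(e^\top\chi_i)^2>P/8$ for a basis vector $e$. By Hoeffding's inequality, this has probability at most $e^{-p^2P/2}+4e^{-pP/8}\le5e^{-p^2P/4}$. Summing over $i$ and $V$, the probability of storage is at most
\[
5n\binom{2n+k}ke^{-p^2P/4}\le5\exp\Bigl(2k\log\bigl(e(1+2n/k)\bigr)-\frac{p^2P}4\Bigr).
\]
Since $\Lambda^2\le k\le C\Lambda^2$, this is at most $5e^{-p^2P/8}$ once $P\ge C\Lambda^2\log(2+n/\Lambda^2)$ with $C$ large enough.

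Finally, \eqref{eq:profile} and (S3) place $\chi_1$ in a subspace of dimension at most $n$ that is independent of $\chi_1$. The vectors of such a subspace are determined by a fixed set of at most $n$ coordinates. The probability of storage is thus also at most $(1-p)^{P-n}$, which is at most $e^{-p^2P/8}$ for $P\ge2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}(i)]
Since $\eps\le p$, we have $p^2P\ge C\log n$. Let $\hat\chi_i$ be the projection of $\chi_i$ onto $\one_P^\perp$, and let $D^\mu$ be the gain matrix of $\bar\xi^\mu$. Apply Bernstein's inequality to $\chi_i^\top\chi_j$, $\one_P^\top\chi_i$ and $\|\chi_i\|^2$. Apply it also to the number of occurrences of each of the four values of $(\xi_i^\mu,\xi_j^\mu)$, whose mean is at least $p^2P$. If $C$ is large, then with high probability, for all $i\ne j$,
\[
\|\hat\chi_i\|^2\ge\frac P2,\qquad
|\hat\chi_i^\top\hat\chi_j|\le C_1\sqrt{P\log n},\qquad
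\sum_\mu D^\mu_{ii}D^\mu_{jj}\ge\frac{\bar\kappa^2P}2,\qquad
\sum_\mu D^\mu_{ii}\le2\bar\kappa P,
\]
where $C_1$ is absolute. Suppose that a network with symmetric $W$ stores the memories. Pairing \eqref{eq:profile} with $\hat\chi_i$ and using (S3) gives
\[
\sum_{j\ne i}|W_{ij}|\ge\frac{\alpha}{4C_1}\sqrt{\frac P{\log n}}\qquad\text{for every }i .
\]
By Theorem~\ref{thm:gain}, the symmetric matrix $(D^\mu)^{1/2}|W|(D^\mu)^{1/2}$ has spectral radius at most $12\Lambda$. Testing it on $(D^\mu)^{1/2}\one_n$ gives
\[
\sum_{i,j}|W_{ij}|D^\mu_{ii}D^\mu_{jj}\le12\Lambda\,\tr D^\mu .
\]
Summing over $\mu$ and using $\Lambda\le2\tau/d$, we find $\sqrt{P/\log n}\le192C_1\Lambda/(\alpha\bar\kappa)\le384C_1/\eps$. This is impossible if $C>(384C_1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
By discarding memories, we may take $P$ to be the smallest integer allowed. Put $P':=\lfloor P/2\rfloor$ and $m:=\lfloor rn\rfloor$. For $l\le P'$, let $v^l:=\bar\xi^{2l}-\bar\xi^{2l-1}$. Since $r<p\le2p(1-p)$, Hoeffding's inequality shows that with high probability every $v^l$ has more than $m$ nonzero entries and
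\begin{equation}\label{eq:pairs}
\Bigl|\sum_{l\le P'}v^l_iv^l_j\Bigr|\le(x_1-x_0)^2\sqrt{6P'\log n}\qquad\text{for all }i\ne j .
\end{equation}

Suppose that a network has both properties. Fix $l$, and write $x=\bar\xi^{2l-1}$, $x'=\bar\xi^{2l}$ and $v=v^l$. Let $T$ be an $m$-element subset of the support of $v$. Exchanging the entries of $x$ and $x'$ on $T$ leaves the sum of all single-neuron terms of the energy unchanged. The two barriers therefore give
\[
2\Delta n\le E(x+v_T)+E(x'-v_T)-E(x)-E(x')=\sum_{i\in T,\ j\notin T}W_{ij}v_iv_j .
\]
Average over $T$. Each ordered pair of distinct indices in the support is counted with the same probability, which is at most $1/2$. Hence $\sum_{i\ne j}W_{ij}v_iv_j\ge4\Delta n$.

On the other hand, symmetry and Theorem~\ref{thm:gain} give $\sum_{i,j}|W_{ij}|\le n\rho(|W|)\le12n\Lambda/\kappa$. Summing over $l$ and using \eqref{eq:pairs}, we obtain
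\[
P'\le54\Bigl(\frac{(x_1-x_0)^2\Lambda}{\kappa\Delta}\Bigr)^2\log n,
\]
which is false for large $n$.
\end{proof}

\subsection*{On the multiplicative design}

In this subsection, $c$ and $C$ depend only on $p$ unless stated otherwise. Put
\[
g:=\frac\alpha\eps,\qquad G:=\frac1nZ^\top Z,\qquad \nu:=\max\{1,\eps/p\},\qquad H:=e^{11\nu^2\eps^2P}.
\]
The rows of $Z$ are independent and sub-Gaussian, with $\E Z_iZ_i^\top=I_{P+1}$ and $\|Z_i\|^2\le P/p$. By \citet[Theorem~5.39]{V12}, the singular values of the matrix formed by $m$ fixed rows lie in
\begin{equation}\label{eq:sv}
\bigl[\sqrt m-C\sqrt P-t,\ \sqrt m+C\sqrt P+t\bigr]
\end{equation}
with probability at least $1-2e^{-ct^2}$. In particular, for $P\le cn$ the event $\Omega:=\{\|G-I_{P+1}\|\le1/2\}$ has probability at least $1-2e^{-cn}$. On $\Omega$ we have $\Pi=ZG^{-1}Z^\top/n$ and $|\Pi_{ij}|\le2P/(pn)$. The correction $R:=W-W^0$ is
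\begin{equation}\label{eq:R}
R=\alpha\Bigl(\Pi-\frac1nZZ^\top\Bigr)-N\Pi-\Pi N\Pi^\perp+\Pi^\perp(\widetilde N-N)\Pi^\perp .
\end{equation}

\begin{lemma}[Moment estimates]\label{lem:mom}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $N$, and let $(NZ)_i$ be the $i$th row of $NZ$. Then
\begin{itemize}
\item[(a)] $\E\|G-I_{P+1}\|_F^2\le CP^2/n$;
\item[(b)] $\E\|(NZ)_i\|^4\le Cg^4HP^2/n^2$;
\item[(c)] $\E\sum_k(\lambda_k^2-\alpha^2\eps^2)_+^2\le Cg^4H/n$;
\item[(d)] $\E\max_i(N^2)_{ii}\le Cg^2\bigl(e^{\eps^2P/p}+\sqrt H\bigr)/n$.
\end{itemize}
\end{lemma}

\begin{proof}
For $S\subseteq\{1,\dots,P\}$, write $\chi_i^S:=\prod_{\mu\in S}\chi_i^\mu$. For fixed $i$ these variables are orthonormal. For $i\ne j$ we have $N_{ij}=gh_{ij}/n$, where
\[
h_{ij}:=\prod_\mu(1+\eps\chi_i^\mu\chi_j^\mu)-1-\eps\chi_i^\top\chi_j=\sum_{|S|\ge2}\eps^{|S|}\chi_i^S\chi_j^S .
\]
Both $\E(\chi_i^\mu)^4$ and $(\E(\chi_i^\mu)^3)^2$ are at most $1/p$. The fourth moment of the product is therefore at most $(1+6\eps^2+4\eps^3/p+\eps^4/p^2)^P\le H$. That of $\eps\chi_i^\top\chi_j$ is at most $\eps^4(3P^2+P/p^2)\le H$. By Minkowski's inequality,
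\begin{equation}\label{eq:h4}
\E h_{ij}^4\le81H .
\end{equation}

(a) By independence, the expectation is at most $\E\|Z_1\|^4/n$.

(b) Given $\chi_i$, the vectors $Y_j:=h_{ij}Z_j$, $j\ne i$, are independent and identically distributed. They are centered, because $h_{ij}$ has no term of degree zero or one in $\chi_j$. Thus $\E\|\sum_jY_j\|^4\le3n^2\E\|Y_j\|^4$, and \eqref{eq:h4} gives the claim.

(c) Let $\psi_i:=(\eps^{|S|}\chi_i^S)_{|S|\ge2}$, and let $\Psi$ be the matrix with rows $\psi_i^\top$. For $i\notin\{j,l\}$, including the case $j=l$, orthonormality gives
\[
\E[h_{ji}h_{il}\mid\chi_j,\chi_l]=\psi_j^\top\psi_l .
\]
In particular, $\E(\psi_j^\top\psi_l)^2\le\E[h_{ji}^2h_{il}^2]\le81H$. Define
\[
Q:=g^{-2}N^2-\frac1n\Psi\Psi^\top,\qquad Q':=\frac1n\Psi^\top\Psi-\diag(\eps^{2|S|}).
\]
Given $\chi_j$ and $\chi_l$, the variable $n^2Q_{jl}$ is a sum of at most $n$ independent centered terms $h_{ji}h_{il}-\psi_j^\top\psi_l$, minus one or two copies of $\psi_j^\top\psi_l$. Hence $\E Q_{jl}^2\le CH/n^3$ and $\E\|Q\|_F^2\le CH/n$. As in (a), we also have $\E\|Q'\|_F^2\le\E\|\psi_1\|^4/n\le CH/n$.

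For symmetric $M$, let $f(M):=(\sum_k(\lambda_k(M)-\eps^4)_+^2)^{1/2}$. This is the Frobenius distance from $M$ to the set $\{M'\preceq\eps^4I\}$, so $f$ is $1$-Lipschitz. It takes the same value at $\Psi\Psi^\top/n$ and $\Psi^\top\Psi/n$, and it vanishes at $\diag(\eps^{2|S|})$. Therefore $f(g^{-2}N^2)\le\|Q\|_F+\|Q'\|_F$. Since $g^2\eps^4=\alpha^2\eps^2$, this proves (c).

(d) We have $(N^2)_{ii}=g^2(\|\psi_i\|^2/n+Q_{ii})$. Here $\|\psi_i\|^2\le\prod_\mu(1+\eps^2(\chi_i^\mu)^2)\le e^{\eps^2P/p}$, and $\E\max_i|Q_{ii}|\le(\sum_i\E Q_{ii}^2)^{1/2}\le C\sqrt H/n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:law}]
Here constants may also depend on $q$. Let $\eps:=\min\{1,d/\tau\}$, so that $\Lambda/2\le1/\eps\le\Lambda$, and put $m:=\eps^2n$. Let $m_0$ be a large constant and let $n_0>m_0$. We take $A$ and $B$ to be the entrywise positive and negative parts of $W$, and distinguish two cases.

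a) Suppose that $m\ge m_0$. Use the design \eqref{eq:design} with
\[
P:=\Bigl\lfloor\frac{p^2}{22}\,\eps^{-2}\log m\Bigr\rfloor\ge c\Lambda^2\log(2+n/\Lambda^2).
\]
Since $\nu\le1/p$, both $H$ and $e^{\eps^2P/p}$ are at most $\sqrt m$. Also $\eps^2P\le\log m$ and $P/n\le(\log m)/m$. On $\Omega$,
\[
\Bigl\|\Pi-\frac1nZZ^\top\Bigr\|_F=\|G-I_{P+1}\|_F,\qquad
\|N\Pi\|_F^2\le\frac2n\|NZ\|_F^2,\qquad
\|\widetilde N-N\|_F^2\le\sum_k\frac{(\lambda_k^2-\alpha^2)_+^2}{4\alpha^2}.
\]
Equation \eqref{eq:R} and Lemma~\ref{lem:mom}(a)--(c) now give
\[
\E\bigl[\|R\|_F^2;\Omega\bigr]\le Cg^2\Bigl(\frac{\eps^2P^2}n+\frac{\sqrt HP}n+\frac Hm\Bigr)\le\frac{Cg^2}{\sqrt m}.
\]
Let $e_i$ be the $i$th coordinate vector. Since $\widetilde N^2\preceq N^2$ and $\|\widetilde N\|\le\alpha$,
\[
W_{ii}\le\alpha\Pi_{ii}+\|\widetilde N\Pi^\perp e_i\|\le\alpha\Pi_{ii}+\alpha\sqrt{\Pi_{ii}}+\sqrt{(N^2)_{ii}} .
\]
Lemma~\ref{lem:mom}(d) gives $\E\max_i(N^2)_{ii}\le C\alpha^2/\sqrt m$. If $m_0$ is large, Markov's inequality shows that with probability at least $1/2$ both (S3) and $\|R\|_F\le g(1-q)/2$ hold.

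Every entry of $W^0$ is at least $-g(1-\eps)/n$. Hence $0\le B\le\frac{g(1-\eps)}n\one_n\one_n^\top+|R|$, and at every memory
\[
\beta\le\frac q\alpha\|B\|\le\frac q\eps\Bigl(1-\eps+\frac{1-q}2\Bigr).
\]
If $\eps=1$, then $2\beta<1-q$. Otherwise $\beta\le1/\eps=\tau/d$. As $\|W\|\le\alpha$, Lemma~\ref{lem:suff} gives exponential stability, and hence (S2).

b) Suppose that $m<m_0$. Since $n>m_0$, we have $\eps<1$, and so $\tau/d>\sqrt{n/m_0}$. Take $W=\alpha\Pi$, with $u$ as in \eqref{eq:design} and $P=\lfloor cn\rfloor$ for a small $c$. On $\Omega$ we have $W_{ii}\le2\alpha P/(pn)\le\alpha/2$. For $n_0$ large, we also have $\beta\le\|W\|_F/\alpha\le\sqrt{P+1}\le\tau/d$. Lemma~\ref{lem:suff} applies again.
\end{proof}

\begin{lemma}[Fixed step]\label{lem:fixed}
Fix $\eps\in(0,p]$ and let $1\le P\le\frac1{12}\eps^{-2}\log n$. Then $n\max_{i,j}|R_{ij}|\to0$ in probability. With high probability, $\|N\|\le\sqrt2\alpha\eps$, the design satisfies (S3), and the matrix $A$ in \eqref{eq:unif} is non-negative.
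\end{lemma}

\begin{proof}
Here $\nu=1$, $H\le n^{11/12}$ and $P=O(\log n)$. By Lemma~\ref{lem:mom}(a)--(c) and Markov's inequality, with high probability $\Omega$ holds and
\[
\|G-I_{P+1}\|_F\le n^{-1/3},\qquad \max_i\|(NZ)_i\|\le n^{-1/50},\qquad \|N\|\le\sqrt2\alpha\eps<\alpha .
\]
In particular $\widetilde N=N$. The remaining terms of \eqref{eq:R} satisfy
\[
\Bigl|\Pi_{ij}-\frac{Z_i^\top Z_j}n\Bigr|\le\frac{2P}{pn}\,n^{-1/3},\qquad
|(N\Pi)_{ij}|\le\frac2n\sqrt{\frac Pp}\;n^{-1/50},\qquad
|(\Pi N\Pi)_{ij}|\le\frac{2P}p\max_{k,l}|(N\Pi)_{kl}| .
\]
All three bounds are $o(1/n)$, and $\Pi N\Pi^\perp=(N\Pi)^\top-\Pi N\Pi$. This proves the claim about $R$. It follows that $W_{ii}\le\alpha P/(pn)+R_{ii}\to0$ and that $A_{ij}\ge\alpha/(2n)+R_{ij}\ge0$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}(ii)]
By Lemma~\ref{lem:fixed}, only (S2) remains to be checked. At memory $\mu$ we have $\beta=g(1-\eps/2)\,\tr D^\mu/n$. By Hoeffding's inequality, $\tr D^\mu/n\to\bar\kappa$ in probability, uniformly over the $O(\log n)$ memories. With high probability, then, $\beta\le g\bar\kappa=\tau/d$ for every $\mu$, and Lemma~\ref{lem:suff} applies.
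\end{proof}

\subsection*{The robust retrieval result}

\begin{proof}[Proof of Theorem~\ref{thm:basin}]
Put $\eta:=(1-q)/8$, so that $\eps=d/(\eta\tau)$. Let $L$ be a Lipschitz constant of $\phi$. Choose $\iota>0$ such that
\[
|\phi(\I_b+v)-\phi(\I_b)|\le\frac{q+\eta}\alpha|v|\qquad\text{for }|v|\le\iota\text{ and }b\in\{0,1\}.
\]
Choose $c$ so small that Lemma~\ref{lem:fixed} applies and $\sqrt2\alpha\eps L\le\eta$. With high probability, we then have $A\ge0$, $\widetilde N=N$ and $L\|N\|\le\eta$.

Next apply \eqref{eq:sv} to all sets of $\lfloor\vartheta n\rfloor$ rows, with $t=C\sqrt{n\vartheta\log(e/\vartheta)}$, and take a union bound. For a small constant $\vartheta>0$, independent of $d$, this and the event $\Omega$ show that with high probability
\begin{equation}\label{eq:deloc}
L\|(\Pi v)_T\|\le\frac\eta\alpha\|v\|\qquad\text{for all }v\in\real^n\text{ and all }|T|\le\vartheta n .
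\end{equation}
Set $r:=\iota\sqrt\vartheta/(2\alpha)$ and $M:=r\sqrt n$.

The error $y:=x-\bar\xi^\mu$ satisfies $\tau\dot y=-y+f$, where
\[
f:=\Phi(\bar\I^\mu+v)-\Phi(\bar\I^\mu),\qquad v(t):=Wy(t)+B\bigl(y(t)-y(t-\delta)\bigr).
\]
Since $\Pi^\perp B=0$, we have $\|\Pi^\perp v\|\le\|N\|\|y\|$. If $\|v\|\le2\alpha M$, the set $T=\{i:|v_i|>\iota\}$ has at most $\vartheta n$ elements, and \eqref{eq:deloc} gives
\begin{equation}\label{eq:f}
\|f\|\le\frac{q+\eta}\alpha\|v\|+L\|v_T\|\le\frac{q+2\eta}\alpha\|v\|+\eta\|y\| .
\end{equation}
The initial history is constant and $\|B\|d/\tau\le\alpha\eta$. Therefore
\begin{equation}\label{eq:v}
\frac{\|v(t)\|}\alpha\le\|y(t)\|+\eta\sup_{(t-\delta)_+\le t'\le t}\bigl(\|y(t')\|+\|f(t')\|\bigr).
\end{equation}

Choose $\lambda>0$ with $\lambda\tau\le\eta$ and $e^{\lambda d}\le2$. We claim that $\|y(t)\|$ and $\|f(t)\|$ are both smaller than $Me^{-\lambda t}$ for all $t\ge0$. At $t=0$ this follows from $v(0)=Wy(0)$ and \eqref{eq:f}. Suppose that the claim first fails at a time $t_1$. On $[0,t_1]$, inequality \eqref{eq:v} gives $\|v\|\le\alpha(1+4\eta)Me^{-\lambda t}\le2\alpha M$. Then \eqref{eq:f} gives
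\[
\|f(t)\|\le(q+7\eta)Me^{-\lambda t}=(1-\eta)Me^{-\lambda t}.
\]
By variation of constants,
\[
\|y(t_1)\|\le e^{-t_1/\tau}\|y(0)\|+\frac{1-\eta}{1-\lambda\tau}\,M\bigl(e^{-\lambda t_1}-e^{-t_1/\tau}\bigr)<Me^{-\lambda t_1}.
\]
Both strict inequalities thus hold at $t_1$, which is a contradiction.
\end{proof}

\end{document}
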